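\documentclass[12pt,a4paper]{article}
\usepackage{amssymb, amsmath}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\M{{\mathcal M}}
\def\N{{\mathcal N}}
\def\Tr{\operatorname{Tr}}
\def\tr{\operatorname{tr}}
\def\Vol{\operatorname{Vol}}
\def\Db{\mathsf{D}}

\newenvironment{theorem}[1]{\par\medskip\noindent{\bf #1}\em}{\par\medskip}
\newenvironment{proof}[1][]{\noindent{\bf Proof#1:} }{\hspace*{\fill}$\square$\medskip\par}

\begin{document}

\title{A Free Probability Inequality Related to $L^2$-Torsion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that free, identically distributed operators $x,y$ in a noncommutative
$L_\alpha$ space over a tracial state $\tau$, $0<\alpha\le 2$, satisfy
$$
  \tau|x-y|^\alpha\le \tau|x+y|^\alpha .
$$
The operators need not be normal, and freeness may be with amalgamation.
For bounded operators we find all continuous functions that can replace the power:
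up to an additive constant, they are the Thorin--Bernstein functions of the squared modulus.
The underlying determinant inequality also compares the $L^2$-torsion of a union of
two finite complexes with that of their doubles, under $\pi_1$-injectivity, $L^2$-homology
and determinant class assumptions. For closed orientable Haken $3$-manifolds this
proves the Agol--Storm--Thurston volume inequality without Ricci flow.
\end{abstract}

\section{Introduction}

If $X,Y$ are i.i.d.\ real random variables and $0<\alpha\le2$, then
\begin{equation}\label{classical}
  \E|X-Y|^\alpha\le\E|X+Y|^\alpha .
\end{equation}
This inequality is due to Buja, Logan, Reeds and Shepp \cite{BLRS}. Lifshits and Tyurin
\cite{LT} derived it from the existence of bifractional Brownian motion. They asked which
functions can take the place of $|t|^\alpha$, and showed that $G(t^2)$ can, for every
Bernstein function $G$. Real continuous negative definite functions were treated in \cite{LST}.

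For i.i.d.\ random matrices, with a trace inside the expectation, (\ref{classical}) is false.
We give a $2\times2$ example in Section 3. Large independent unitarily invariant matrices,
however, are asymptotically free \cite{VDN}. Does the inequality come back in the limit?
In other words, do free, identically distributed operators satisfy
\begin{equation}\label{free}
  \tau|x-y|^\alpha\le\tau|x+y|^\alpha\ ?
\end{equation}
The proofs of (\ref{classical}) just cited write the difference of its two sides as a nonnegative
quadratic form in the law of $X$. They do not apply to (\ref{free}), because free convolution
is not bilinear.

We prove (\ref{free}) in Section 2. It comes from the inequality
\begin{equation}\label{det}
  \Delta(a+a')\,\Delta(b+b')\le\Delta(a+b)^2
\end{equation}
for the Fuglede--Kadison determinant. Here $a,b\ge0$ are free over an arbitrary subalgebra,
and $a',b'$ are their free copies. In Section 3 we give a complete answer to the free version
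of the question of Lifshits and Tyurin, for continuous functions. The admissible class is
strictly smaller than the classical one, and is determined by Loewner's theorem on operator
monotone functions.

Freeness over a subalgebra arises when two spaces are glued along a $\pi_1$-injective
subspace. A free copy then corresponds to gluing a space to its mirror image. Agol, Storm and
Thurston \cite{AST} proved that the volume of a hyperbolic $3$-manifold is at least half the
volume of the double obtained after cutting it along an incompressible surface. Their proof uses
minimal surfaces and Perelman's Ricci flow with surgery. The result is a main ingredient of the
topological Cauchy--Schwarz inequality of Calegari, Freedman and Walker \cite{CFW}. In Section 4
we deduce from (\ref{det}) an inequality of this form for $L^2$-torsion. It applies to finite
complexes of any dimension which satisfy the assumptions of Theorem 3, and these assumptions
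involve neither a metric nor a manifold structure.

\section{Main result}

Let $\M$ be a von Neumann algebra with a faithful normal tracial state $\tau$. Let
$\N\subset\M$ be a unital von Neumann subalgebra, and let $E:\M\to\N$ be the trace preserving
conditional expectation. Two von Neumann subalgebras $\M_1,\M_2$ containing $\N$ are
{\it free over} $\N$ if $E(z_1\cdots z_n)=0$ whenever the $z_j$ are taken alternately from
$\M_1$ and $\M_2$ and all $Ez_j=0$. Ordinary freeness is the case $\N=\C$.

By a {\it free copy} of $x\in L_\alpha(\M_1)$ we mean $x'=\theta(x)$, where $\theta$ is a trace
preserving isomorphism, identical on $\N$, of $\M_1$ onto an algebra that is free from $\M_1$
over $\N$. Such a copy exists in the amalgamated free product $\M_1*_\N\M_1$, and the joint
distribution of $x,x'$ does not depend on its choice. As usual, $|z|=(z^*z)^{1/2}$.

\begin{theorem}{Theorem 1.} Let $0<\alpha\le2$ and let $\M_1,\M_2$ be free over $\N$.
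If $x\in L_\alpha(\M_1)$ and $y\in L_\alpha(\M_2)$ have free copies $x'$ and $y'$, then
\begin{equation}\label{two}
  \tau|x-x'|^\alpha+\tau|y-y'|^\alpha\le 2\,\tau|x-y|^\alpha .
\end{equation}
In particular, $\tau|x-x'|^\alpha\le\tau|x+x'|^\alpha$.

If $\alpha<2$, $\N=\C$, and $x,y$ are bounded and self-adjoint, then $(\ref{two})$ is an equality
only when $x$ and $y$ have the same distribution.
\end{theorem}

Inequality (\ref{two}) is a free counterpart of the nonnegativity of the energy distance
\cite{SR}.

We will use the determinant $\Delta(z)=\exp\tau(\log|z|)$ of Fuglede and Kadison \cite{FK}.
It is multiplicative, is increasing on positive operators, and satisfies
$\Delta(z^*)=\Delta(z)$. For $z\ge0$ we have $\Delta(z+\varepsilon)\downarrow\Delta(z)$ as
$\varepsilon\downarrow0$, and $\Delta(z)=0$ if $z$ has a kernel. Along a smooth path of invertible
operators,
\begin{equation}\label{der}
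  \frac{d}{dt}\log\Delta(z_t)=\operatorname{Re}\tau(z_t^{-1}\dot z_t).
\end{equation}
We also need Jensen's operator inequality \cite{Choi}: $\log\Phi(z)\ge\Phi(\log z)$ for a unital
positive map $\Phi$ and a positive invertible $z$. In particular,
\begin{equation}\label{jensen}
  \Delta(z)\le\Delta(Ez).
\end{equation}
The set of positive invertible elements of $\N$ is denoted by $\N_{++}$.

\begin{theorem}{Proposition.} Let $\M_1,\M_2$ be free over $\N$, and let $a\in\M_1$, $b\in\M_2$ be
positive, with free copies $a',b'$. Then $(\ref{det})$ holds. If $a,b$ are invertible and
$(\ref{det})$ is an equality, then $E(a+w)^{-1}=E(b+w)^{-1}$ for some $w\in\N_{++}$.
\end{theorem}

Here and below $E(a+w)^{-1}$ means $E\big((a+w)^{-1}\big)$.

We begin with a form of subordination for positive operators. Subordination is due to Voiculescu
and Biane \cite{Bi,V}; see \cite{BMS} for the fixed point approach. The factorization in the proof
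goes back to Haagerup \cite{Ha} and Lehner \cite{Le}. Related formulas for the logarithmic
potential of a scalar free convolution appear in \cite{CBG}. We include a direct proof of the
version that we need.

\begin{theorem}{Lemma.} Let $a,b$ be as in the Proposition and invertible. There are
$u,v\in\N_{++}$ such that
\begin{equation}\label{sub}
  E(a+u)^{-1}=E(b+v)^{-1}=(u+v)^{-1}
\end{equation}
and
\begin{equation}\label{formula}
  \Delta(a+b)=\frac{\Delta(a+u)\,\Delta(b+v)}{\Delta(u+v)} .
\end{equation}
If $b$ is a free copy of $a$, one can take $u=v$.
\end{theorem}

\begin{proof}
Choose numbers $0<m\le M$ with $m\le a,b\le M$. For $u\ge0$ in $\N$ put
$$
  h_a(u)=\big(E(a+u)^{-1}\big)^{-1}-u,
$$
and define $h_b$ in the same way. Since $(M+u)^{-1}\le(a+u)^{-1}\le(m+u)^{-1}$, we have
$m\le h_a(u)\le M$. The map $h_a$ is order preserving. Indeed, with $R=(a+u)^{-1}$ and $g=ER$,
its derivative in a direction $d\ge0$ equals
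$$
  g^{-1}E(RdR)g^{-1}-d=g^{-1}E\big((R-g)d(R-g)\big)g^{-1}\ge0 .
$$
By the resolvent identity, $h_a$ is continuous in the $L_2$ norm on $\{0\le u\le M\}$.

Let $u_0=v_0=0$, $u_{n+1}=h_b(v_n)$ and $v_{n+1}=h_a(u_n)$. These sequences are increasing and
bounded, so they converge in $L_2$. Their limits $u,v\ge m$ satisfy $u=h_b(v)$ and $v=h_a(u)$,
which is (\ref{sub}). If $b$ is a copy of $a$, then $h_a=h_b$ and $u=v$.

Now put $c=u+v$, $R=(a+u)^{-1}$, $S=(b+v)^{-1}$, $\xi=cR-1$ and $\eta=cS-1$. Then $\xi\in\M_1$,
$\eta\in\M_2$ and $E\xi=E\eta=0$. By freeness, $\tau((\xi\eta)^n)=0$ for all $n\ge1$.

For $0\le t\le1$ the operator $R_t=tR+(1-t)c^{-1}$ is positive, invertible and at most
$(m+u)^{-1}$. Hence $R_t=(a_t+u)^{-1}$ with $a_t\ge m$, and $a_1=a$. From
$a_t+b=R_t^{-1}+S^{-1}-c$ we get
$$
  cR_t(a_t+b)S=cS+cR_t-cR_tcS=1-t\,\xi\eta .
$$
Thus $1-t\,\xi\eta$ is invertible for every $t\in[0,1]$. By (\ref{der}), the derivative of
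$\log\Delta(1-t\,\xi\eta)$ is $-\operatorname{Re}\tau\big(\xi\eta(1-t\,\xi\eta)^{-1}\big)$.
This function is real analytic on $[0,1]$, and its Taylor series at $0$ vanishes. Therefore
$\Delta(1-\xi\eta)=1$, which gives (\ref{formula}).
\end{proof}

\begin{proof}[ of the Proposition]
Adding $\varepsilon$ to $a$ and $b$ and letting $\varepsilon\downarrow0$, we may assume that both
are invertible. For $w\in\N_{++}$ let
$$
  J_a(w)=\log\Delta(a+w)-\tfrac12\log\Delta(2w).
$$
Up to a term independent of $w$, this is the S-divergence of $a$ and $w$, cf.\ \cite{Sra}.
We will show that
\begin{eqnarray}
  \log\Delta(a+a') &=& 2\min_{w\in\N_{++}}J_a(w), \label{min}\\
  \log\Delta(a+b) &\ge& J_a(w)+J_b(w)\quad\mbox{for some } w\in\N_{++}. \label{split}
\end{eqnarray}
These relations, together with (\ref{min}) for $b$, imply (\ref{det}). If (\ref{det}) is an
equality, then the element $w$ in (\ref{split}) minimizes both $J_a$ and $J_b$. Differentiation
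then gives $E(a+w)^{-1}=(2w)^{-1}=E(b+w)^{-1}$.

To prove (\ref{min}), apply the Lemma to $a,a'$. We get $u\in\N_{++}$ with
$E(a+u)^{-1}=(2u)^{-1}$ and $\log\Delta(a+a')=2J_a(u)$. It remains to see that $u$ minimizes $J_a$.
Multiplying $a$ and $w$ by $u^{-1/2}$ on both sides changes $J_a(w)$ by a constant, so we may take
$u=1$. Then $T=(a+1)^{-1}$ satisfies $0\le T\le1$ and $ET=1/2$, and
$$
  T^{1/2}(a+w)T^{1/2}=(1-T)+T^{1/2}wT^{1/2}.
$$
By Jensen's inequality the logarithm of the right hand side is at least $T^{1/2}(\log w)T^{1/2}$.
Taking traces, we obtain
$$
  \log\Delta(a+w)-\log\Delta(a+1)\ge\tau(T\log w)=\tfrac12\log\Delta(w),
$$
that is, $J_a(w)\ge J_a(1)$.

To prove (\ref{split}), take $u,v$ from the Lemma for the pair $a,b$, and let $w$ be their
geometric mean,
$$
  w=u^{1/2}\big(u^{-1/2}vu^{-1/2}\big)^{1/2}u^{1/2}.
$$
It satisfies $wu^{-1}w=v$, $wv^{-1}w=u$ and $\Delta(w)^2=\Delta(u)\Delta(v)$.
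Put $R=(a+u)^{-1}$ and $d=w-u$. Since $(a+w)R=1+dR$ and $RuR\le R$, we have
\begin{equation}\label{schwarz}
\begin{split}
  (a+w)R\,u\,R(a+w) &= u+dRu+uRd+dRuRd\\
   &\le u+dRu+uRd+dRd = u-uRu+wRw .
\end{split}
\end{equation}
With $c=u+v=w(u^{-1}+v^{-1})w$ we have
$$
  u-uc^{-1}u=uc^{-1}v=(u^{-1}+v^{-1})^{-1}=wc^{-1}w .
$$
By (\ref{sub}), the conditional expectation of the last expression in (\ref{schwarz}) is therefore
$2uc^{-1}v$. Take determinants in (\ref{schwarz}), use (\ref{jensen}) and cancel $\Delta(u)$.
Doing the same for $b$, we find
$$
  \Delta(a+w)^2\le\frac{2\,\Delta(a+u)^2\Delta(v)}{\Delta(c)},\qquad
  \Delta(b+w)^2\le\frac{2\,\Delta(b+v)^2\Delta(u)}{\Delta(c)} .
$$
Multiplying these inequalities and using (\ref{formula}) yields
$$
  \Delta(a+w)\,\Delta(b+w)\le\Delta(2w)\,\Delta(a+b),
$$
which is (\ref{split}).
\end{proof}

\begin{proof}[ of Theorem 1]
Assume first that $x,y$ are bounded. Fix $s>0$ and consider the positive invertible matrices
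$$
  P_z=\begin{pmatrix}1&z\\ z^*&z^*z+s/4\end{pmatrix}.
$$
The upper left entry of $P_x+P_y$ is $2$, and its Schur complement is
$$
  x^*x+y^*y+\tfrac s2-\tfrac12|x+y|^2=\tfrac12\big(s+|x-y|^2\big).
$$
By (\ref{der}), a triangular matrix with unit diagonal has determinant $1$. For the normalized
trace on $M_2(\M)$ it follows that
$$
  \Delta(P_x+P_y)^2=\Delta\big(s+|x-y|^2\big).
$$
The algebras $M_2(\M_1)$ and $M_2(\M_2)$ are free over $M_2(\N)$, as one checks entry by entry,
and $P_{x'},P_{y'}$ are free copies of $P_x,P_y$. So the Proposition says that
\begin{equation}\label{twoF}
  \tau F(|x-x'|)+\tau F(|y-y'|)\le2\,\tau F(|x-y|)
\end{equation}
for the function $F=F_s$, where $F_s(t):=\log(1+t^2/s)$. By scaling,
$$
  t^\alpha=c_\alpha\int_0^\infty F_s(t)\,s^{\alpha/2-1}\,ds,\qquad 0<\alpha<2,
$$
with $c_\alpha>0$, while $t^2=\lim_{s\to\infty}sF_s(t)$. This proves (\ref{two}) for bounded
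operators. The general case follows by approximating $x$ and $y$ in $L_\alpha$ by elements of
$\M_1$ and $\M_2$. The choice $y=-x'$ gives the second assertion.

Finally, consider the case of equality. Then (\ref{twoF}) with $F=F_s$ is an equality for almost
every $s$. For such $s$ there is a positive definite $w\in M_2(\C)$ with
$E(P_x+w)^{-1}=E(P_y+w)^{-1}$. As a function of $t\in\R$, the ordinary determinant $\det(P_t+w)$ is
a quadratic polynomial with leading coefficient $w_{11}$. It is at least $w_{11}s/4$, because
$P_t+w$ remains positive when the term $s/4$ is removed. Hence
$$
  \det(P_t+w)=w_{11}|t-\zeta|^2,\qquad (\operatorname{Im}\zeta)^2\ge s/4 .
$$
The second column of $(P_t+w)^{-1}$ consists of $-(t+w_{12})$ and $1+w_{11}$, divided by this
determinant. Thus the functions $|t-\zeta|^{-2}$ and $t\,|t-\zeta|^{-2}$ have the same integrals
under the distributions of $x$ and of $y$. The same is then true of $(\zeta-t)^{-1}$.
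Letting $s\to\infty$, we see that the two Cauchy transforms agree on a sequence tending to
infinity. They are analytic at infinity, so the distributions coincide.
\end{proof}

\section{Further extensions and counterexamples}

Freeness cannot be replaced by classical independence of random matrices. Let $S$ be uniformly
distributed on the two-dimensional sphere of traceless Hermitian $2\times2$ matrices of norm $1$.
Let $X=3/2$ with probability $1/4$, and $X=S-1/2$ otherwise. For real $m$ and traceless Hermitian
$Z$ we have $\frac12\tr|m+Z|=\max\{|m|,\|Z\|\}$. If $S'$ is an independent copy of $S$, then
$\|S\pm S'\|$ has density $r/2$ on $[0,2]$. So, for an independent copy $Y$ of $X$,
$$
  \tfrac12\,\E\tr|X-Y|-\tfrac12\,\E\tr|X+Y|
  =\frac38-\frac3{16}-\frac9{16}\int_0^1(1-r)\,\frac r2\,dr=\frac9{64}>0 .
$$

We now turn to other functions. A {\it Thorin--Bernstein function} is a function of the form
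$$
  G(\lambda)=\gamma_0+\gamma_1\lambda+\int_{(0,\infty)}\log(1+\lambda/s)\,U(ds),
$$
where $\gamma_0,\gamma_1\ge0$ and $U$ is a measure with $\int\log(1+1/s)\,U(ds)<\infty$.
These functions form a proper subclass of the Bernstein functions, see \cite[Chapter 8]{SSV}.

\begin{theorem}{Theorem 2.} For a continuous function $F:[0,\infty)\to\R$ the following are
equivalent.

{\rm(i)} $\tau F(|x-y|)\le\tau F(|x+y|)$ for all bounded self-adjoint $x,y$ that are identically
distributed and free over $\C$.

{\rm(ii)} Inequality $(\ref{twoF})$ holds for all bounded $x,y$ that are free over any subalgebra.

{\rm(iii)} $F(t)=F(0)+G(t^2)$ for a Thorin--Bernstein function $G$.
\end{theorem}

\begin{proof}
We have proved (\ref{twoF}) for $F_s$ and for $t^2$, so (iii) implies (ii). Taking $y=-x'$ shows
that (ii) implies (i). Assume (i), and suppose for the moment that $F\in C^2(0,\infty)$. Define
$h$ on $(0,\infty)$ by $h(t^2)=tF'(t)$. We write $g[s,t]=(g(s)-g(t))/(s-t)$, with
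$g[t,t]=g'(t)$.

Fix distinct $t_1,\dots,t_l>0$ and nonzero real $c_1,\dots,c_l$ with $\sum|c_j|=1$. Let $\sigma$ give
mass $|c_j|$ to the point $t_j\operatorname{sgn}c_j$. Take free $x,y$ with distribution
$(1-\varepsilon)\delta_0+\varepsilon\sigma$, where $\varepsilon<1/2$, and let $p,q$ be their
support projections. These are free projections of trace $\varepsilon$, so
$\|pq\|^2=4\varepsilon(1-\varepsilon)$, see \cite[Section 3.6]{VDN}.

We work in the corner of $M_2(\M)$ with unit $p\oplus q$. Let $\Tr$ be the sum of the traces of the
two diagonal entries, so that $\Tr1=2\varepsilon$. Put
$$
  D=\begin{pmatrix}x&0\\0&\pm y\end{pmatrix},\qquad
  K=\begin{pmatrix}0&pq\\qp&0\end{pmatrix},\qquad
  H=(1+K)^{1/2}D(1+K)^{1/2}.
$$
The row $V=(p,q)$ satisfies $VDV^*=x\pm y$ and $V^*V=1+K$. Hence $\tau((x\pm y)^n)=\Tr H^n$ for
$n\ge1$, and for every continuous $f$
\begin{equation}\label{law}
  \tau f(x\pm y)=(1-2\varepsilon)f(0)+\Tr f(H).
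\end{equation}
As $\|K\|\le2\sqrt\varepsilon$, we have $H=D+Z$ with $Z=\frac12(KD+DK)+O(\varepsilon)$ in norm.
We claim that, for $f\in C^2(\R)$,
\begin{equation}\label{limit}
  \lim_{\varepsilon\to0}\frac{\Tr f(H)-\Tr f(D)}{\varepsilon^2}
  =\pm\iint st\,f'[s,\pm t]\,\sigma(ds)\,\sigma(dt).
\end{equation}
For $f(t)=t^n$, expand $\Tr H^n=\Tr\big((D+DK)^n\big)$. Terms with an odd number of factors $K$
vanish, and those with four or more are $O(\varepsilon^3)$. Terms with two factors $K$ add up to
$$
  n\sum_{i=1}^{n-1}\tau\big(x^i(\pm y)^{n-i}\big)
  =n\sum_{i=1}^{n-1}\tau(x^i)\,\tau\big((\pm y)^{n-i}\big).
$$
This gives (\ref{limit}) for polynomials.

To extend it, fix a compact interval $I$ that contains the spectra of $D$ and $H$ for all
$\varepsilon$. Since $K$ is off-diagonal, $|\Tr f'(D)Z|\le C\varepsilon^2\sup_I|f'|$. For a
polynomial $f$ and $0\le r\le1$, the second derivative of $\Tr f(D+rZ)$ in $r$ is the integral of
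$f'[\cdot,\cdot]$ against a positive measure on $I^2$ of mass $\Tr Z^2=O(\varepsilon^2)$. Thus the
quotients in (\ref{limit}) are uniformly bounded linear functionals on $C^2(I)$. Polynomials are
dense in this space, and the claim follows.

Choose an even $f\in C^2(\R)$ that equals $F(|t|)$ for $|t|\ge\frac12\min t_j$. For small
$\varepsilon$ the spectrum of $H$ lies in this region. The value $\Tr f(D)$ does not depend on the
sign in $D$. So (i), (\ref{law}) and (\ref{limit}) give
$$
  0\le\iint st\,\big(f'[s,t]+f'[s,-t]\big)\,\sigma(ds)\,\sigma(dt)
   =2\sum_{i,j}c_ic_j\,t_it_j\,h[t_i^2,t_j^2].
$$
All Loewner matrices of $h$ are therefore positive semidefinite, and $h$ is operator monotone on
$(0,\infty)$. The limit $h(0+)$ must be $0$, since otherwise $F'(t)=h(t^2)/t$ would make $F$
unbounded near $0$. By Loewner's theorem \cite[Chapter V]{Bh},
$$
  h(\lambda)=2\gamma_1\lambda+2\int_{(0,\infty)}\frac{\lambda}{\lambda+s}\,U(ds)
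$$
for some $\gamma_1\ge0$ and some measure $U$. Integrating $F'(t)=h(t^2)/t$, we obtain (iii).

It remains to show that (i) forces $F$ to be smooth on $(0,\infty)$. Let
$F^{[n]}(t)=\int F(rt)\varphi_n(r)\,dr$, where the $\varphi_n$ are smooth probability densities whose
supports shrink to $\{1\}$. These functions satisfy (i) and are smooth on $(0,\infty)$. By what we
have proved, the corresponding functions $h_n$ are nonnegative, operator monotone and concave.
Moreover, $h_n(1)\log2\le F^{[n]}(2)-F^{[n]}(1)$, which is bounded. So a subsequence of $h_n$
converges locally uniformly on $(0,\infty)$ to an operator monotone, and hence smooth, function $h$.
In the limit, $F(t)-F(1)=\int_1^th(r^2)\,dr/r$.
\end{proof}

In contrast with the theorem of \cite{LT}, no nonconstant bounded Bernstein function is admissible
for free variables. Theorem 2 also shows that (\ref{free}) fails for every finite $\alpha>2$.
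For $F(t)=t^\alpha$ the kernel in the proof is a multiple of $st(s^\alpha-t^\alpha)/(s^2-t^2)$.
It takes the place of the bifractional covariance $(s+t)^\alpha-|s-t|^\alpha$ of \cite{LT}.

The case $\alpha=\infty$, which holds classically, fails as well. Let $x=p-1/4$ and $y=q-1/4$, where
$p,q$ are free projections of trace $\varepsilon$. Formula (\ref{law}), applied to $p\pm q$, shows
that $\|x-y\|\to1$ and $\|x+y\|\to1/2$ as $\varepsilon\to0$.

\section{Relation to $L^2$-torsion}

We follow the conventions of L\"uck's book \cite{Lu}. Let $Z$ be a finite connected CW complex, and
let $\partial_n$ be the boundary operators on the square summable cellular chains of its universal
cover. The reduced homology of this chain complex is denoted by $H_n^{(2)}(Z)$. The complex $Z$ is
{\it $L^2$-acyclic} if all these spaces vanish. It is of {\it determinant class} if all
$\det\partial_n$ are positive, where $\det$ is the unnormalized Fuglede--Kadison determinant taken
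on the complement of the kernel. In that case its {\it $L^2$-torsion} is
$$
  \rho(Z)=-\sum_n(-1)^n\log\det\partial_n .
$$
For a disconnected complex we impose these conditions on every component, and add up the torsions
and the dimensions. Determinant class is automatic if the fundamental group is residually finite
\cite[Chapter 13]{Lu}.

Let $X=A\cup B$ be a finite CW complex, where $A,B$ are subcomplexes, and let $C=A\cap B$. None of
them need be connected. The {\it double} $\Db A$ consists of two copies of $A$ glued along $C$.
The double $\Db B$ is defined in the same way.

\begin{theorem}{Theorem 3.} Assume that

{\rm(a)} every component of $C$ is $\pi_1$-injective in $A$ and in $B$;

{\rm(b)} for some $k$, $H_n^{(2)}(C)=0$ whenever $n\ne k$;

{\rm(c)} $A,B,C,\Db A,\Db B$ are of determinant class, and $\Db A,\Db B$ are $L^2$-acyclic.

\noindent Then $X$ is $L^2$-acyclic and of determinant class, and
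$$
  (-1)^k\rho(X)\ge\frac{(-1)^k\rho(\Db A)+(-1)^k\rho(\Db B)}2 .
$$
\end{theorem}

Condition (b) holds with $k=1$ if the components of $C$ are graphs or surfaces with infinite
fundamental groups. It also holds for closed hyperbolic manifolds of dimension $2k$, see
\cite[Chapter 1]{Lu}.
\medskip

\begin{proof}
We first construct the algebras. For $Z\in\{C,A,B,X\}$ let $\widetilde Z$ be the disjoint union of
the universal covers of the components of $Z$. Consider the $\ell^2$ space on those $k$-cells of
$\widetilde Z$ that lie over $C$. Let $\M_Z$ be the algebra of bounded operators on this space that
preserve components and commute with deck transformations. Its trace $\Tr$ is the sum of the
diagonal entries over one lift of each $k$-cell of $C$.

Mark a point in each $k$-cell of $C$. A homotopy class $\gamma$ of paths in $Z$ between two marked
points defines, by path lifting, a partial isometry $U_\gamma\in\M_Z$. These operators span a weakly
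dense $*$-subalgebra. We have $\Tr U_\gamma=1$ if $\gamma$ is a trivial loop, and $\Tr U_\gamma=0$
otherwise.

By (a) and Bass--Serre theory \cite{SW}, the components of the preimages of $A$, $B$, $C$ in
$\widetilde X$ are simply connected. Those over $A$ and $B$ are the vertices of a forest, and those
over $C$ are its edges. Letting an operator act on each such component separately, we get trace
preserving inclusions $\M_C\subset\M_A\subset\M_X$ and $\M_C\subset\M_B\subset\M_X$. The
conditional expectation onto $\M_C$ fixes $U_\gamma$ if $\gamma$ is homotopic to a path in $C$, and
sends it to $0$ otherwise.

Consider a concatenation of paths that lie alternately in $A$ and in $B$, none of them homotopic to
a path in $C$. Its lift moves from edge to edge of the forest without backtracking, so it ends on an
edge different from the initial one. The concatenation is thus not homotopic to a path in $C$.
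Since freeness passes to weak closures, $\M_A$ and $\M_B$ are free over $\M_C$.

Next we express the torsion through these algebras. Identify $L^2$-homology with the space of
harmonic chains. Let $e\in\M_C$ be the projection onto the harmonic $k$-chains of $\widetilde C$, and
put $\beta=\Tr e$. Inclusion into $\widetilde A$, followed by projection onto harmonic chains,
defines an operator $i_A$ on the range of $e$. Define $i_B$ likewise, and let
$$
  a=i_A^*i_A\in e\M_Ae,\qquad b=i_B^*i_B\in e\M_Be .
$$
The two corners are free over $e\M_Ce$, and we use the trace $\tau=\Tr/\beta$. (If $\beta=0$, the
terms containing $\Delta$ below are absent, and the same argument gives equality.)

Over each component of $X$, the $\ell^2$ chains of $\widetilde X$ lying over $C$, $A$, $B$ and $X$
form the short exact Mayer--Vietoris sequence. Its long homology sequence is weakly exact
\cite[Theorem 1.21]{Lu}. Dimensions and determinants do not change under induction from a subgroup,
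so the first three chain complexes have the $L^2$-invariants of $C$, $A$ and $B$. The homology
sequence contains the map
$$
  j=(i_A,-i_B):\ H_k^{(2)}(C)\to H_k^{(2)}(A)\oplus H_k^{(2)}(B),\qquad j^*j=a+b .
$$
We use the additivity theorem \cite[Theorem 3.35(1)]{Lu}. It concerns the three complexes of a short
exact sequence and the long homology sequence. If three of these four are of determinant class, then
so is the fourth. The alternating sum of the torsions of the three complexes then equals the torsion
of the short exact sequence minus that of the homology sequence. In our case the short exact
sequence has torsion $0$, since a cell of $C$ contributes the factor $\sqrt2$ to both of its maps.
Suppose that the homology sequence reduces to $j$, and that $j$ is injective with dense range. Then
the theorem says that $X$ is of determinant class if and only if $\Delta(a+b)>0$, and that in this
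case
\begin{equation}\label{mv}
  (-1)^k\rho(X)=(-1)^k\big(\rho(A)+\rho(B)-\rho(C)\big)+\frac\beta2\log\Delta(a+b).
\end{equation}

All this applies to $\Db A$ in place of $X$, and $b$ is then a free copy $a'$ of $a$. As $\Db A$ is
$L^2$-acyclic, weak exactness gives
\begin{equation}\label{half}
  \dim H_n^{(2)}(A_0)=\tfrac12\dim H_n^{(2)}(C\cap A_0)
\end{equation}
for every $n$ and every component $A_0$ of $A$. By (b), the homology sequence of $\Db A$ reduces to
a single map, which is injective with dense range. By (c), $\Delta(a+a')>0$ and
\begin{equation}\label{mvd}
  (-1)^k\rho(\Db A)=(-1)^k\big(2\rho(A)-\rho(C)\big)+\frac\beta2\log\Delta(a+a').
\end{equation}
The same statements hold for $B$.

The Proposition now gives $\Delta(a+b)>0$, so $j$ is injective. By (\ref{half}) and its analogue
for $B$, the source and the target of $j$ have equal dimensions. Hence $j$ has dense range. All
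other homology of $A$, $B$ and $C$ vanishes, so $X$ is $L^2$-acyclic. It follows that $X$ is of
determinant class and that (\ref{mv}) holds. Combining (\ref{mv}) with (\ref{mvd}) for $A$ and $B$,
we get
$$
  (-1)^k\big(2\rho(X)-\rho(\Db A)-\rho(\Db B)\big)
  =\frac\beta2\,\log\frac{\Delta(a+b)^2}{\Delta(a+a')\,\Delta(b+b')}\ge0 .
$$
\end{proof}

Let us see what this means in dimension three. For a closed orientable $3$-manifold $M$ with Haken
components, let $\Vol(M)$ be the total volume of the hyperbolic pieces in its geometric
decomposition. Such a manifold is $L^2$-acyclic and of determinant class, and the theorem of L\"uck
and Schick \cite{LS}, \cite[Theorem 4.3]{Lu} states that $\rho(M)=-\Vol(M)/6\pi$.

Let $M$ be closed, connected, orientable and irreducible. Let $\Sigma\subset M$ be a nonempty closed
two-sided $\pi_1$-injective surface without sphere components. Take for $B$ a neighbourhood
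$\Sigma\times[0,1]$ of this surface, and for $A$ the closure of its complement. Then $M$ and all
components of $\Db A$ and $\Db B=\Sigma\times S^1$ are Haken, and $\Vol(\Db B)=0$. All the groups
involved are residually finite \cite{He}. Theorem 3 with $k=1$ yields
$$
  \Vol(M)\ge\tfrac12\Vol(\Db A).
$$
This is the inequality of \cite{AST} for closed manifolds. We do not recover the description of
the equality case given there.

\end{document}
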